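# An Elementary Proof of the Characterization of Complex $l_p$ Minima with One More Source than Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $J$ sources, $J-1$ channels and a full-rank mixing matrix, $l_p$ source estimation reduces to minimizing a function of one complex variable. Vincent characterized the local minima of this function and obtained a critical exponent from the regular polygon. We reprove these results by comparing distances, without computing any gradient or Hessian. We also examine his conjecture that every global minimum cancels a source coefficient when $p$ is below the critical exponent. We prove it for $J=3$ and disprove it for $J=24$ and for all $J\ge 10^6$.

## 1 Introduction

In underdetermined source separation, each time-frequency bin yields a linear system $\mathbf{AS}=\mathbf X$ with $I$ equations and $J>I$ complex unknowns. Under a generalized Gaussian prior with shape parameter $p>0$, the most probable solution minimizes $\sum_j|S_j|^p$. This criterion is nonconvex for $p<1$, so it is useful to know where its minima can lie.

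The case $p=1$ was treated in [2,3]. For $J=I+1$, Vincent [1] located the local minima for general $p$, using the complex gradient and Hessian of [4]. The same criterion appears in facility location [5] and in the theory of extremal polynomials [6], where the restriction of minima to a convex hull is classical [7,8]. Sums of powered distances to a regular polygon are studied in [9,10].

No statement in [1] is labelled a theorem. We take its main theorem to be the characterization formed by its Lemmas 1 and 2 and its Example 1, and we prove all of it as Theorem 1. The simplification comes from one inequality for regular polygons, which replaces the second-order analysis. This inequality also holds far from the center of the polygon, and there it leads to counterexamples to Conjecture 1 of [1].

Section 2 fixes the notation. Section 3 contains the proof of the main theorem and compares it with the original. Section 4, on which that proof does not depend, deals with the conjecture. Section 5 lists what remains open.

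## 2 Geometric expression of the criterion

Let $J=I+1$ and let $\mathbf A$ have full row rank. The solutions of $\mathbf{AS}=\mathbf X$ form a complex line $\mathbf O+u\mathbf V$ with $\mathbf V\neq 0$, and every line arises in this way. For $j$ in $\mathcal J=\{j:V_j\ne0\}$, put $z_j=-O_j/V_j$ and $w_j=|V_j|^p$. The criterion becomes

$$\mathcal L(u)=\sum_{j=1}^J|O_j+uV_j|^p=\text{const}+\sum_{j\in\mathcal J}w_j|u-z_j|^p. \tag{1}$$

The points $z_j$, which need not be distinct, and the weights $w_j>0$ can be prescribed freely. We call $u$ *singular* if it equals some $z_j$. A global minimum exists because $\mathcal L$ is continuous and tends to infinity with $|u|$.

## 3 Local minima of the criterion

### 3.1 An inequality for regular polygons

Near the center of a regular polygon, the product of the distances to the vertices is constant up to a third-order error, while one distance grows to first order. The gap between the arithmetic and geometric means therefore makes the center a minimum. To quantify this, we follow Pólya's proof of the inequality between these means and keep one more term. Define

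$$\psi_m(v)=\sum_{\zeta^m=1}\big(|\zeta-v|^p-1\big).$$

**Lemma 1.** *For $p>0$, $m\ge3$ and $v\in\mathbb C$ with $v^m\ne1$,*

$$\psi_m(v)\ \ge\ p\log|1-v^m|+\frac{p^2}{2}\log^2\Big(1+\frac{|v|}{2}\Big). \tag{2}$$

*Proof.* The numbers $t_\zeta=p\log|\zeta-v|$ sum to $p\log|1-v^m|$. Some root $\zeta$ makes an angle of at most $\pi/3$ with $-v$, so that $|\zeta-v|\ge\operatorname{Re}(1-v\bar\zeta)\ge1+|v|/2$. Use $e^t-1\ge t+t^2/2$, valid for $t\ge0$, at this root, and $e^t-1\ge t$ at the others. ∎

### 3.2 Singular and non-singular minima

Let $d_j=|1-e^{2i\pi j/J}|$ and $F_J(p)=\sum_{j=1}^{J-1}d_j^{\,p}$.

**Theorem 1** (stated in [1]).

*(a) If $0<p<1$, each $z_j$ is a strict local minimum of $\mathcal L$ at which $\mathcal L$ is not differentiable.*

*(b) For all $p>0$, every non-singular local minimum is a point of differentiability and lies in the convex hull of the $z_j$.*

*(c) Let $J\ge3$, $O_j=e^{2i\pi j/J}$ and $V_j=1$. Then $0$ is a strict non-singular local minimum for all $p>0$. The equation $F_J(p)=J$ has a unique positive root $p_{\rm crit}(J)$, and $\mathcal L(0)<\mathcal L(z_j)$ for all $j$ if and only if $p>p_{\rm crit}(J)$.*

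*(d) The sequence $p_{\rm crit}(J)$, $J\ge 3$, is strictly decreasing.*

*Proof.* (a) Move from $z_j$ to $z_j+h$, with $h$ small. The $j$-th term of (1) gains $w_j|h|^p$, and no term with $z_k=z_j$ decreases. A term with $d=|z_k-z_j|>0$ loses at most $w_kd^{p-1}|h|$, because $(1-|h|/d)^p\ge1-|h|/d$. Hence $(\mathcal L(z_j+h)-\mathcal L(z_j))/|h|\to+\infty$ as $h\to0$, which gives both claims.

(b) Each term of (1) is smooth away from the $z_j$. If $u$ is outside their convex hull, a line separates $u$ from all of them. Moving $u$ perpendicularly towards this line shortens every distance $|u-z_j|$, so $u$ is not a local minimum.

(c) We have $\mathcal L(u)-\mathcal L(0)=\psi_J(-u)$. As $u\to0$, the first term of (2) is $O(|u|^3)$ and the second is asymptotic to $p^2|u|^2/8$. So $0$ is a strict local minimum. Next, $\mathcal L(0)=J$ and $\mathcal L(z_j)=F_J(p)$. The function $F_J$ is convex, being a sum of exponentials, with $F_J(0)=J-1$ and $F_J(2)=2J$. It therefore meets the level $J$ at exactly one positive point, which lies in $(0,2)$. It is below $J$ before this point and above $J$ after it.

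(d) It suffices to show that $F_J(p)/J$, the average of $|1-\zeta|^p$ over $\zeta^J=1$, strictly increases with $J$ for $0<p<2$. By scaling, there is a constant $\kappa_p>0$ such that

$$d^{\,p}=\kappa_p\int_0^\infty\Big(1-\frac{s}{s+d^2}\Big)s^{p/2-1}\,ds\qquad(d\ge0).$$

Write $s=(1-r)^2/r$ with $0<r<1$. For $|\zeta|=1$,

$$\frac{s}{s+|1-\zeta|^2}=\frac{(1-r)^2}{|1-r\zeta|^2}=\frac{1-r}{1+r}\sum_{n\in\mathbb Z}r^{|n|}\zeta^n .$$

The average of the last sum over $\zeta^J=1$ is $\sum_{k\in\mathbb Z}r^{J|k|}$, which strictly decreases with $J$. ∎

From $F_3(p)=2\cdot3^{p/2}$ we get $p_{\rm crit}(3)=2\log(3/2)/\log3\approx0.738$. Solving $F_J(p)=J$ numerically gives $0.612$, $0.534$ and $0.481$ for $J=4,5,6$. The assumption $J\ge3$ is implicit in [1]. It is necessary, since $|1+u|^p+|1-u|^p<2$ for $0<p<1$ and $0<u<1$.

### 3.3 Comparison with the original proof

The proof in [1] is the only earlier proof of (a)–(c) together that we know. It computes three complex derivatives of $\mathcal L$ and rearranges the first to obtain (b). For (c), it evaluates all three on the polygon, invokes the second-order test of [4], and differentiates $F_J$ twice. None of these steps is needed above.

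The original is already short, and only the treatment of (c) is claimed as new. Part (a) keeps the idea of [1], with an inequality in place of an expansion. Part (b) is Fejér's argument [7]. Part (d) is asserted without proof in [1], and our proof uses a standard representation of fractional powers together with the Poisson kernel.

## 4 Global minima below the critical value

Let $\mathcal S(J,p)$ be the following property: for all $\mathbf O,\mathbf V\in\mathbb C^J$ with $\mathbf V\ne0$, every global minimum of $\mathcal L$ is singular. Conjecture 1 of [1] asserts $\mathcal S(J,p)$ for $0<p<p_{\rm crit}(J)$.

### 4.1 Cases where the global minimum is singular

Suppose that $p<1$ and that $\mathcal L$ has a non-singular global minimum. Translate it to $0$, drop the constant in (1), and scale so that $\mathcal L(0)=1$. By splitting a weight among coincident points, we may assume that there are exactly $J$ terms. With $x_j=1/z_j$ and $a_j=w_j|z_j|^p$,

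$$\mathcal L(u)=\sum_ja_j|1-ux_j|^p,\qquad a_j>0,\qquad\sum_ja_j=1 .$$

Since $\mathcal L(u)=1-p\operatorname{Re}\big(u\sum_ja_jx_j\big)+O(|u|^2)$, minimality forces

$$\sum_ja_jx_j=0. \tag{3}$$

The inequality $\mathcal L(z_k)\ge1$ reads $|x_k|^p\le\sum_{j\ne k}a_j|x_k-x_j|^p$. Hölder's inequality then gives, for every $k$,

$$|x_k|^q\le(1-a_k)^{q/p-1}\sum_ja_j|x_k-x_j|^q\qquad(q=1,2). \tag{4}$$

**Theorem 2.** *$\mathcal S(J,p)$ holds for $J\ge2$ and $0<p<2/J$.*

*Proof.* Suppose not, and let $\sigma^2=\sum_ja_j|x_j|^2$. By (3), the sum in (4) with $q=2$ equals $|x_k|^2+\sigma^2$. Since $2/p-1>J-1$, Bernoulli's inequality yields

$$1+\frac{\sigma^2}{|x_k|^2}>\Big(1+\frac{a_k}{1-a_k}\Big)^{J-1}\ge1+\frac{(J-1)a_k}{1-a_k}.$$

Thus $(1-a_k)\sigma^2>(J-1)a_k|x_k|^2$. Both sides sum over $k$ to $(J-1)\sigma^2$, a contradiction. ∎

For three sources, the choice $q=1$ gives the exact threshold. Put

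$$\theta=\frac{2}{p_{\rm crit}(3)}-2=\frac{\log(4/3)}{\log(3/2)}\approx0.71.$$

**Lemma 2.** *If $0<a<1$ and $\xi=2a/(1-a)$, then $1-(1-a)^\theta\ge(1+\xi^{-\theta})^{-2}$.*

*Proof.* With $y=\xi^\theta$, the claim is that

$$H(\xi)=\theta\log(1+\xi/2)+\log(1+2y)-2\log(1+y)\ge0 .$$

We have $H(0)=H(1)=0$ and

$$\frac{\xi H'(\xi)}{\theta}=\frac{\xi}{2+\xi}-\frac{2y^2}{(1+y)(1+2y)} .$$

So $H'$ has the sign of $\xi(1+3y)-4y^2$, which is that of $\xi^{1-2\theta}+3\xi^{1-\theta}-4$. As a function of $\log\xi$, this last expression is strictly convex. It tends to $+\infty$ as $\xi\to0$ and vanishes at $\xi=1$ with slope $4-5\theta>0$. Hence $H$ first increases, then decreases until $\xi=1$, and then increases. It follows that $H\ge0$. ∎

**Theorem 3.** *$\mathcal S(3,p)$ holds for $0<p<p_{\rm crit}(3)$.*

*Proof.* Suppose not. By the triangle inequality, there are $t_1,t_2,t_3\ge0$ with $|x_j-x_k|=t_j+t_k$ for $j\neq k$ (the Ravi substitution). For $\{j,k,l\}=\{1,2,3\}$, set

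$$g_k=2\sqrt{a_ja_lt_jt_l},\qquad m_k=a_j|x_k-x_j|+a_l|x_k-x_l| .$$

Then $m_k=(1-a_k)t_k+a_jt_j+a_lt_l\ge(1-a_k)t_k+g_k$.

By (3), $x_k=a_j(x_k-x_j)+a_l(x_k-x_l)$, so the law of cosines gives

$$|x_k|^2=m_k^2-a_ja_l\big((t_j+t_l)^2-(t_j-t_l)^2\big)=m_k^2-g_k^2 .$$

Since $2/p-2>\theta$, inequality (4) with $q=1$ gives $0<|x_k|^2<(1-a_k)^\theta m_k^2$. With $\xi_k=2a_k/(1-a_k)$, Lemma 2 now yields $m_k<(1+\xi_k^{-\theta})g_k$. In particular all $g_k$, and hence all $t_k$, are positive, and

$$(1-a_k)t_k<\xi_k^{-\theta}g_k .$$

Multiplying these three inequalities and using $\prod_kg_k=\prod_k2a_kt_k$, we obtain $(\xi_1\xi_2\xi_3)^{1-\theta}>1$. But $\xi_k=2a_k/(a_j+a_l)\le a_k/\sqrt{a_ja_l}$, so $\xi_1\xi_2\xi_3\le1$. ∎

### 4.2 Cases where the global minimum is non-singular

To refute $\mathcal S(J,p)$, it is enough to find points and weights with $\mathcal L(z_j)>\mathcal L(0)$ for all $j$. We use concentric polygons. Every $V_j$ is nonzero in these examples, so no source coefficient vanishes at a global minimum.

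**Theorem 4.** *$\mathcal S(J,p)$ fails if $0<p\le1$ and $J\ge(28/p)\log_2(8/p)$. Consequently, the conjecture is false for every $J\ge10^6$.*

*Proof.* Let $m=\lceil13/p\rceil$ and $n=\lfloor2\log_2(4/p)\rfloor+1$. We need three estimates.

- Since $\prod_{\zeta^m=1,\,\zeta\ne1}|\zeta-1|=m$ and $e^t-1\ge t$, we have $\psi_m(1)\ge-1+p\log m\ge-1$.
- For $v\ge2$, (2) gives $\psi_m(v)\ge p(m-1)\log2\ge12\log2>8$.
- For $0<v\le1/2$, we have $\log(1-v^m)\ge-2^{3-m}v^2$ and $\log(1+v/2)\ge2v/5$. Also $2^{3-m}/p\le m2^{3-m}/13\le2^{-10}$. So (2) gives $\psi_m(v)\ge(2/25-2^{-10})p^2v^2\ge p^2v^2/16$.

For $0\le l\le n$ and $\zeta^m=1$, put the weight $8^l2^{-lp}$ at the point $2^l\zeta$. This uses $m(n+1)\le(28/p)\log_2(8/p)$ points, and splitting a weight brings the number to $J$. At a singular point,

$$\mathcal L(2^k\zeta)-\mathcal L(0)=\sum_{l=0}^n8^l\,\psi_m(2^{k-l}).$$

The term $l=k$ is at least $-8^k$, and all other terms are positive. If $k\ge1$, the term $l=k-1$ exceeds $8^k$. If $k=0$, the term $l=n$ is at least $2^np^2/16>1$. The sum is thus always positive, and $\mathcal S(J,p)$ fails.

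Now let $J\ge10^6$ and $p=1/(2\sqrt J)$. The first part applies because $\sqrt J\ge56\log_2(16\sqrt J)$. It remains to check that $p<p_{\rm crit}(J)$. We have $4j/J\le d_j=d_{J-j}\le2$ for $1\le j\le J/2$, so

$$\sum_{j=1}^{J-1}\log^2d_j\le J\log^22+2\int_0^{J/4}\log^2(4x/J)\,dx=J(\log^22+1)<2J .$$

Using $\prod_jd_j=J$ and $e^t\le1+t+t^2$ for $t\le1$, we conclude that

$$F_J(p)\le J-1+p\log J+2p^2J=J-\frac12+\frac{\log J}{2\sqrt J}<J. \qquad ∎$$

A much smaller counterexample is obtained by moving every other vertex of a regular polygon.

*Example 1.* The conjecture is false for $J=24$.

*Proof.* Let $p=p_{\rm crit}(24)$ and $G(t)=\frac1{12}\sum_{\zeta^{12}=-1}|1-e^t\zeta|^p-1$. Put weight $1$ at the twelfth roots of unity, and weight $\lambda e^{-pt}$ at the points $e^t\zeta$ with $\zeta^{12}=-1$. Since $F_{24}(p)=24$, the values of $(\mathcal L(z_j)-\mathcal L(0))/12$ on these two polygons are

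$$\lambda G(-t)-G(0)\qquad\text{and}\qquad G(t)-\lambda G(0).$$

Suppose that $G(0)>0$ and $(\log G)''(0)>0$. Then $G(t)G(-t)>G(0)^2$ for small $t\ne0$, so some $\lambda>0$ makes both values positive. With the points and weights fixed, the inequalities $\mathcal L(z_j)>\mathcal L(0)$ persist for slightly smaller $p$, which refutes the conjecture.

To verify the two conditions, let $M$ and $N$ be the averages of $d_j^{\,p}$ and $d_j^{\,p-2}$ over $j=1,3,\dots,11$, where $d_j=2\sin(\pi j/24)$. From $|1-e^t\zeta|^2=e^t(2\cosh t-2+|1-\zeta|^2)$ we get

$$G(0)=M-1,\qquad G'(0)=\frac{pM}{2},\qquad G''(0)=\frac{p^2M}{4}+pN .$$

Both conditions therefore follow from $(1-1/M)N>p/4$.

Direct evaluation gives $F_{24}(0.235)=23.990\ldots$ and $F_{24}(0.24)=24.016\ldots$, so $0.235<p<0.24$. As a function of the exponent, $M$ is convex and equals $1$ at $0$ and $1.0266\ldots$ at $0.235$. Hence $M>1.0266$. The six terms $d_j^{\,p-2}$ are monotone in $p$, and at both ends of the interval they exceed $10.63$, $1.60$, $0.70$, $0.44$, $0.33$ and $0.29$ respectively. Hence $N>2.33$, and $(1-1/M)N>0.0603>p/4$. ∎

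### 4.3 Consequences for the optimization algorithm

For $p\le p_{\rm crit}(J)$, the algorithm of [1] returns the best singular point, and its guarantee is conditional on the conjecture. The results above give the following, where the endpoint values of $p$ are obtained by continuity.

- If $J=3$ and $p\le p_{\rm crit}(3)$, this step returns a global minimum. All separation experiments in [1] have $J=3$.
- If $p\le2/J$, it returns a global minimum for any $J\ge3$.
- If $J=24$ or $J\ge10^6$, it misses the global minimum for some mixture and some $p<p_{\rm crit}(J)$.

## 5 Conclusion

For $J=I+1$ and a full-rank mixing matrix, the characterization of the local minima given in [1] follows from elementary comparisons of distances. The conjecture on global minima is true for three sources and false in general. By Theorems 2 and 4, the infimum of the exponents for which $\mathcal S(J,p)$ fails is at least $2/J$ and is $O(\log J/J)$, whereas $p_{\rm crit}(J)>1/(2\sqrt J)$ for $J\ge10^6$. We have not determined whether the logarithm is necessary, nor the smallest $J$ for which the conjecture fails. In particular, the cases $J=4,5,6$ tested numerically in [1] are not settled here.
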